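\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,appendix,a4wide}
\renewcommand\Pr{{\mathbf P}}
\newcommand\Ex{{\mathbf E}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Distance to the driver nodes bounds the control time\\ of random unit-gain edge dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structural controllability identifies the fewest nodes from which a network can be steered, but the cost of steering from so few nodes is often exponential in the size of the network. Here we bound this cost for the switchboard dynamics of Nepusz and Vicsek without adding any driver node, assuming random switchboards of unit gain (orthonormal rows). Let the edges act as one-step delays, and let the switchboards be complex, independent and uniformly distributed. On every directed network with $m$ edges, in-degrees at most $\Delta$ and all nodes within distance $R$ of the minimum driver set, any two states of the unit ball are joined by a control of bounded energy in $O(m^4(25\Delta)^R)$ steps, with probability $0.99$. A single node therefore steers any connected balanced network of bounded degree and logarithmic diameter in polynomial time. A similar bound holds for fixed switchboards with entries bounded away from zero and random phases on the edges, and there the exponential dependence on $R$ is necessary. For the original continuous-time equation, with real uniform unit-gain switchboards and equal damping terms, we prove that with probability $0.99$ the minimum driver set suffices for logarithmic time and polynomial energy on sparse Erd\H{o}s--R\'enyi networks and on uncorrelated scale-free networks of finite mean degree.
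\end{abstract}

The theory of structural controllability \cite{lin,liu} reads off from the wiring of a network how many inputs are needed to steer it. Nepusz and Vicsek \cite{nv} found a particularly simple answer when the state variables live on the edges. In their \emph{switchboard dynamics}, node $v$ transforms the states $y_v^-$ of its $d_v^-$ inbound edges into the states $y_v^+$ of its $d_v^+$ outbound edges:
\begin{equation}
\dot y_v^+=M_vy_v^--\tau y_v^++\sigma_vu_v. \label{eq:cont}
\end{equation}
Here $M_v$ is the mixing matrix, $u_v$ is a control offset, and $\sigma_v$ is one at the driver nodes and zero elsewhere. We take the same damping $\tau$ on all edges, since independent damping terms change the count \cite{cowan}. For generic mixing matrices it is necessary and sufficient to drive every \emph{divergent} node ($d_v^+>d_v^-$) and one node of every \emph{balanced component} (a connected component with at least one edge in which $d_v^+=d_v^-$ throughout). A connected balanced network of any size thus needs only one driver. Pang et al \cite{pang} extended the analysis to prescribed weights.

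Such criteria say nothing about the cost of control, and later work on nodal dynamics has been largely discouraging. For stable symmetric networks with a bounded number of drivers, the energy is exponential in the number of nodes \cite{pzb}; see also \cite{yan}. Chen et al \cite{chen} found numerically that the minimum driver set is often unusable. They attributed this to nodes far from all drivers and proposed adding more drivers. Distance also enters the energy estimates of \cite{klickstein} and the necessary condition of \cite{duan}. Lindmark and Altafini \cite{lindmark} observed that nearly undamped networks are cheaper to control over long times. It is then essential to know how long these times are, because interference can trap a signal for an exponentially long time, or forever \cite{krovi}.

In this paper we show that the driver set of Nepusz and Vicsek is efficient on a wide class of networks when the switchboards are random and have unit gain. Our key result concerns the discrete-time version of Eq.~\eqref{eq:cont} and holds on every directed graph. The time needed for control with bounded energy is at most a polynomial in the size of the network, multiplied by a weight that depends only on the degrees along paths from the drivers. To our knowledge, no polynomial bound with a single driver and random weights was known for general networks of bounded degree and logarithmic diameter. We then return to Eq.~\eqref{eq:cont} itself on random networks.

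\section{Switchboards of unit gain}

Let $G(V,E)$ be a directed network with $m\ge1$ edges; loops and parallel edges are allowed. We call a driver set $D$ \emph{admissible} if it contains all divergent nodes and meets all balanced components. The minimum driver sets of \cite{nv} are the smallest admissible sets. An edge is \emph{driven} if its tail lies in $D$. When each edge delays its signal by one time step, the dynamics reads
\begin{equation}
y_v^+(t+1)=M_vy_v^-(t)+\sigma_vu_v(t). \label{eq:disc}
\end{equation}
Admissibility remains necessary. At an undriven divergent node there is a vector $\xi\ne0$ with $\xi^*M_v=0$, and no input affects $\xi^*y_v^+$. A component without drivers receives no input at all.

We say that a switchboard has \emph{unit gain} if $M_vM_v^*=I$, where the star denotes the adjoint. At a balanced node this is a lossless junction. At a node with $d_v^+<d_v^-$ it is a lossless junction whose surplus outputs are discarded. Unit gain is possible exactly at the non-divergent nodes. \emph{Throughout the paper, $D$ is admissible, every $M_v$ with $v\notin D$ has unit gain, and every $M_v$ with $v\in D$ has norm at most one.} States and matrices are complex unless stated otherwise. A \emph{uniform} switchboard consists of the first $d_v^+$ rows of a Haar-distributed unitary matrix of size $d_v^-$, or of an orthogonal one in the real case. On balanced networks, Eq.~\eqref{eq:disc} is a standard description of waves, known as a network model \cite{cc} or a scattering quantum walk \cite{joye}.

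Write Eq.~\eqref{eq:disc} as $x(t+1)=\widetilde Wx(t)+u(t)$. Let $\Pi$ be the coordinate projection onto the driven edges, let $W=(I-\Pi)\widetilde W$, and let $\tilde u=\Pi\widetilde Wx+u$ be the signal that the drivers emit. Then
\begin{equation}
x(t+1)=Wx(t)+\tilde u(t),\qquad WW^*=I-\Pi .
\end{equation}
The controllability Gramian over $T$ steps therefore telescopes:
\begin{equation}
\Gamma_T=\sum_{t=0}^{T-1}W^t\Pi(W^*)^t=I-W^T(W^*)^T. \label{eq:gram}
\end{equation}
We define the \emph{control time} as
\[
T_*=\min\{T:\|W^T\|\le1/2\},
\]
with $T_*=\infty$ if there is no such $T$. In $T_*$ steps, any state of the unit ball can be steered to any other with energy $\sum_t|u(t)|^2\le14$ (Lemma~\ref{lem:energy}). The optimal signal is obtained by running the network backwards and recording what reaches the drivers, as in a time-reversal mirror \cite{fink}.

The control time also bounds the effect of noise. Suppose that independent centred noise of variance $s^2$ is added to every edge at every step while the drivers emit the planned signal. The final error on each edge then has variance at most $s^2\sum_t\|W^t\|^2\le\frac43s^2T_*$.

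\section{Control time of arbitrary networks}

Give node $v$ the weight $\kappa_v=1$ if $d_v^-=1$, and $\kappa_v=25d_v^-$ otherwise. For each undriven edge, take the directed path from $D$ to its tail along which the product of the weights of the non-driver nodes is smallest. Let $\Lambda$ be the largest of these products, and let $R$ be the largest distance from $D$ to the tail of an edge. If all edges are driven, put $\Lambda=1$.

Our key result (Theorem~\ref{th:main} in the Appendix) is that for every network, every admissible driver set and independent uniform switchboards,
\begin{equation}
T_*\le 2000\,\varepsilon^{-3}m^4\Lambda\qquad\text{with probability at least }1-\varepsilon. \label{eq:main}
\end{equation}

This bound has two consequences. First, the number of drivers does not enter. If the in-degrees are at most $\Delta$, then $\Lambda\le(25\Delta)^R$, so $T_*$ is polynomial in $m$ whenever $\Delta$ is bounded and $R=O(\log m)$. This includes every connected balanced network of bounded degree and logarithmic diameter, driven from any one node. The structural proof in \cite{nv} controls such a network along a single walk of length $m$, but only the diameter appears in the exponent. Second, nothing is assumed about clustering, short cycles, bottlenecks or expansion. Hubs are allowed, and a hub on the chosen path contributes only a factor proportional to its degree.

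Much less randomness is enough. Fix unit-gain switchboards whose entries have modulus at least $\mu>0$, and multiply the signal on each edge by an independent uniform phase that stays constant in time. This describes links whose lengths are uncertain on the scale of a wavelength. Theorem~\ref{th:phase} gives
\begin{equation}
T_*\le10^5\,\varepsilon^{-5}m^6\,(64^\Delta/\mu^2)^R\qquad\text{with probability at least }1-\varepsilon. \label{eq:phase}
\end{equation}
In this model the exponential dependence on $R$ cannot be removed. On every connected undirected network of bounded degree, switchboards that mostly reflect their inputs force $T_*>2^{R/3}$ with probability tending to one as $R\to\infty$ (Theorem~\ref{th:lower}). With one driver and $\Delta\ge2$ we also have $m\le2\Delta^{R+1}$. Hence $\log T_*$ is of order $R$ for such switchboards when $\Delta$ and $\mu$ are fixed, and \emph{the control time is polynomial if and only if $R=O(\log m)$}.

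\section{Control by retuning a single switchboard}

A driver may also act by changing its own mixing matrix, without injecting any signal. Consider a connected balanced network with one driver, and give that node one extra loop edge as a memory cell. Theorem~\ref{th:tune} shows that a suitable sequence of unitary settings at this node applies any prescribed unitary transformation to the $m$ original edge states, with error $\varepsilon$, in $O(m^2T_*^2/\varepsilon)$ steps. The settings do not depend on the state. By Eq.~\eqref{eq:main}, a network of bounded degree and logarithmic diameter with uniform switchboards becomes a universal interferometer, running in polynomial time, once one of its nodes can be retuned.

Control through a small interface goes back to Lloyd et al \cite{lloyd}. Gokler et al \cite{gokler} obtained efficient control of many-body quantum networks by driving a set of nodes whose removal leaves small pieces. Our statement concerns linear waves, and it applies to expanders, which have no small separating sets.

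\section{Control energy of model networks}

In the Erd\H{o}s--R\'enyi, exponential and scale-free networks considered in \cite{nv}, a positive fraction of the nodes is divergent. We treat them together through the configuration model, assuming that the joint degree distribution converges and that the means of $d^+$, $d^-$ and $d^+d^-$ converge to the corresponding finite means of the limit. For power laws with independent in- and out-degrees, this covers all exponents above two, and every exponent in the presence of an exponential cutoff.

For real or complex uniform switchboards, Theorem~\ref{th:random} shows that $T_*\le C\log m$ with probability at least $1-\varepsilon$ in large networks. The constant depends only on $\varepsilon$ and the limiting degree distribution. This is fast enough to survive both constant damping and the passage to continuous time. With the same probability, \emph{the minimum driver set steers Eq.~\eqref{eq:cont} between any two states of the unit ball in time at most $C\log m$, with}
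\begin{equation}
\int|u(t)|^2\,dt\le m^{C(1+|\tau|)}. \label{eq:energy}
\end{equation}

\section{Conclusions}

We have shown that the degree rule of Nepusz and Vicsek has quantitative content for random switchboards of unit gain. In discrete time and with complex states, bounded degrees and logarithmic distances from the drivers guarantee control with bounded energy in polynomial time, however few the drivers are. On random networks with a positive fraction of divergent nodes, the original real equation with equal damping terms can be controlled with polynomial energy.

Several questions remain. The bounds for arbitrary networks use complex phases, and we have not proved them for real switchboards. The continuous-time energy bound is proved only for random networks, and we do not treat switchboards of general gain. We also do not know the best power of $m$ in Eq.~\eqref{eq:main}; with a bounded number of driven edges, counting dimensions shows only that $T_*$ is at least of order $m$.

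\appendix
\appendixpage

\section{Control time}

\subsection{Paths and energy}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\delta_e$ for the basis vector of edge $e$. It is convenient to work with $A=W^*$, which moves signals against the direction of the edges. For $v\notin D$, it maps the outbound edges of $v$ to the inbound edges of $v$ by the isometry $M_v^*$. The columns of the driven edges vanish. Thus $A^*A=I-\Pi$ and $\|A\|\le1$.

\begin{definition}[Supply path]
A \emph{supply path} of length $\ell$ for an undriven edge $e$ is a sequence of edges $e=e_0,e_1,\dots,e_\ell$ such that the head of $e_k$ is the tail $v_k$ of $e_{k-1}$, the nodes $v_1,\dots,v_\ell$ are distinct non-drivers, and $e_\ell$ is driven. Its weight is $\kappa_{v_1}\cdots\kappa_{v_\ell}$.
\end{definition}

\begin{lemma}
Every undriven edge has a supply path.
\end{lemma}

\begin{proof}
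Let $X$ be the set of nodes that cannot be reached from $D$. No edge enters $X$ from outside, so $\sum_{v\in X}(d_v^+-d_v^-)$ is the number of edges leaving $X$. No term is positive. Hence all terms vanish and no edge leaves $X$. By admissibility, $X$ consists of isolated nodes. The tail of $e$ is therefore reachable, and a shortest path to it from $D$, read backwards, gives a supply path.
\end{proof}

Every undriven edge thus has a supply path of weight at most $\Lambda$, and one of length at most $R$. The edges of a supply path have distinct tails, so $\ell\le m-1$.

\begin{lemma}\label{lem:energy}
If $T\ge T_*$ and $|x_0|,|x_1|\le1$, there are offsets with $\sum_{t<T}|u(t)|^2\le14$ that steer Eq.~\eqref{eq:disc} from $x_0$ to $x_1$ in $T$ steps.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:gram}, $\Gamma_T\ge\frac34I$. Put $\xi=x_1-W^Tx_0$, so that $|\xi|\le3/2$. The signal $\tilde u(t)=\Pi A^{T-1-t}\Gamma_T^{-1}\xi$ performs the transfer, and its energy is $\xi^*\Gamma_T^{-1}\xi\le3$. Since $\|\widetilde W\|\le1$,
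\[
|\Pi\widetilde Wx(t)|^2\le|x(t)|^2-|Wx(t)|^2=|x(t)|^2-|x(t+1)|^2+|\tilde u(t)|^2 .
\]
These terms sum to at most $4$. Hence $u=\tilde u-\Pi\widetilde Wx$ has energy at most $2\cdot3+2\cdot4$.
\end{proof}

We will also use the familiar fact that feeding some outputs of a passive device back to its inputs leaves it passive.

\begin{lemma}\label{lem:schur}
If $K=\left(\begin{smallmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{smallmatrix}\right)$ has square diagonal blocks and $\|K\|<1$, then $K'=K_{11}+K_{12}(I-K_{22})^{-1}K_{21}$ satisfies $\|K'\|\le1$.
\end{lemma}

\begin{proof}
With $z=(I-K_{22})^{-1}K_{21}x$, the matrix $K$ maps $(x,z)$ to $(K'x,z)$.
\end{proof}

\subsection{The bound for uniform switchboards}

\begin{definition}[Transmission]
For an undriven edge $e$, let $A_e$ be $A$ with column $e$ replaced by zero. For $|w|<1$, the \emph{transmission} from $e$ is the vector
\[
g_e(w)=w\,\Pi(I-wA_e)^{-1}A\delta_e .
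\]
\end{definition}

This is the generating function of the signal that starts at $e$ and reaches a driven edge before returning to $e$. The next lemma reduces the control time to the transmission at one fixed frequency at a time. It combines spectral averaging \cite{sw} with a dimension bound on return times of the kind found by Gr\"unbaum et al \cite{gvww}.

\begin{lemma}\label{lem:time}
Suppose that the law of $A$ is unchanged when any one column is multiplied by a complex number of modulus one. Let $T\ge2$ be an integer, $r^2=1-1/T$ and $p>0$. If $\Ex|g_e(w)|^{-p}\le L^{p/2}$ for all undriven $e$ and all $|w|=r$, then
\[
\Pr(T_*>T)\le8m\,(mL/T)^{p/(p+2)} .
\]
\end{lemma}

\begin{proof}
Fix an undriven edge $e$. Put $b=A\delta_e$, $\varphi(w)=(I-wA_e)^{-1}b$ and $s(w)=w\,\delta_e^*\varphi(w)$. Let $\langle\cdot\rangle$ denote the average over the circle $|w|=r$. From $A^*A=I-\Pi$ we get
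\[
|b|=1,\qquad A_e^*b=0,\qquad A_e^*A_e=I-\Pi-\delta_e\delta_e^* .
\]
The two terms in $\varphi=b+wA_e\varphi$ are orthogonal. Taking norms gives
\begin{equation}
h:=(1-r^2)|\varphi|^2=1-|s|^2-|g_e|^2>0. \label{eq:balance}
\end{equation}
Moreover $bb^*=AA^*-A_eA_e^*\le I-A_eA_e^*$. By Parseval's identity and telescoping,
\[
\langle|\varphi|^2\rangle\le\sum_{t\ge0}|A_e^tb|^2\le\sum_{t\ge0}\tr\big[A_e^t(I-A_eA_e^*)(A_e^*)^t\big]\le m .
\]
Thus $\langle h\rangle\le m/T$ for every realization.

Let $\theta$ be an independent uniform point of the unit circle. The matrix $A_\theta=A_e+\theta b\delta_e^*$ has the same law as $A$, and $(I-wA_\theta)^{-1}b=\varphi/(1-\theta s)$. The norms $|A_\theta^t\delta_e|$ do not increase with $t$, and $r^{2T}\le1/2$. Therefore
\[
\tfrac12|A_\theta^T\delta_e|^2\le(1-r^2)\sum_{t\ge0}r^{2t}|A_\theta^tb|^2=\Big\langle\frac{h}{|1-\theta s|^2}\Big\rangle .
\]
The mean of $|1-\theta s|^{-2}$ over $\theta$ is $1/(1-|s|^2)$. Put $a=p/(p+2)$, so that $2a/(1-a)=p$. Eq.~\eqref{eq:balance} and H\"older's inequality give
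\[
\tfrac12\Ex|A^T\delta_e|^2\le\Ex\Big\langle\frac h{h+|g_e|^2}\Big\rangle\le\Ex\big\langle h^a|g_e|^{-2a}\big\rangle\le(m/T)^a\big(L^{p/2}\big)^{1-a}=(mL/T)^a .
\]
For driven edges $A^T\delta_e=0$. Since $\|W^T\|^2\le\sum_e|A^T\delta_e|^2$, Markov's inequality finishes the proof.
\end{proof}

We next show that a uniform switchboard sends some signal in any prescribed direction, whatever echoes the rest of the network returns to it.

\begin{lemma}\label{lem:vertex}
Let $d\ge2$, let $a,b\in\mathbb C^d$ be unit vectors, and let $K$ be a $d\times d$ matrix with $\|K\|<1$ and $K^*b=0$. If $U$ is Haar-distributed on $\mathrm U(d)$, the solution of $y=U(b+Ky)$ satisfies $\Ex|a^*y|^{-1}\le5\sqrt d$.
\end{lemma}

\begin{proof}
Since $b$ is orthogonal to $Ky$, we have $|y|\ge1$. We first show that for every unit vector $c$ and every $\eta>0$,
\begin{equation}
\Pr\big(|a^*y|<\eta|c^*y|\big)\le4\eta^2. \label{eq:ratio}
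\end{equation}
Choose orthonormal coordinates in which $a$ and $c$ lie in the plane of the first two axes, and let $y'$ be the projection of $y$ onto this plane. Replace $U$ by $(H\oplus I)U$, where $H$ is an independent Haar element of $\mathrm{SU}(2)$. This does not change the law of $U$. Condition on $U$; the equation becomes $((H^*\oplus I)-UK)y=Ub$. Eliminating the last $d-2$ coordinates gives
\[
(H^*-K')y'=b',
\]
where $K'$ and $b'$ do not depend on $H$, the matrix $H^*-K'$ is invertible, and $\|K'\|\le1$ by Lemma~\ref{lem:schur}.

If $b'=0$, the event in \eqref{eq:ratio} is empty. Otherwise, recall that on $2\times2$ matrices the adjugate is linear and preserves the norm, and that $\adj H^*=H$. Hence $y'$ is a nonzero multiple of $(H-\adj K')b'$, a vector of length at most $2|b'|$. Since $|c^*y|\le|y'|$, the event in \eqref{eq:ratio} implies
\[
|a^*Hb'-a^*(\adj K')b'|<2\eta|b'| .
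\]
The number $a^*Hb'/|b'|$ is a coordinate of a uniform unit vector in $\mathbb C^2$, so it is uniform on the unit disc. This proves \eqref{eq:ratio}.

Now let $c$ be an independent uniform unit vector. Then $c^*y\ne0$ almost surely, and \eqref{eq:ratio} gives
\[
\Ex\frac{|c^*y|}{|a^*y|}\le\int_0^\infty\min(1,4/x^2)\,dx=4 .
\]
If $Z$ is a standard complex Gaussian vector, then $\sqrt\pi/2=\Ex|Z_1|=\Ex|Z|\,\Ex|c_1|\le\sqrt d\,\Ex|c_1|$. So the mean of $|c^*y|$ over $c$ is at least $\sqrt\pi/(2\sqrt d)$. It follows that $\Ex|a^*y|^{-1}\le8\sqrt{d/\pi}<5\sqrt d$.
\end{proof}

\begin{theorem}\label{th:main}
Let $G$ be any directed network with $m$ edges, let $D$ be admissible, and let the switchboards of the non-driver nodes be independent, complex and uniform. For $0<\varepsilon<1$, the control time of Eq.~\eqref{eq:disc} is at most $2000\,\varepsilon^{-3}m^4\Lambda$ with probability at least $1-\varepsilon$.
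\end{theorem}

\begin{proof}
We make the nodes of a supply path absorbing one after another. Each step changes the negative first moment of the transmission by a factor that depends only on one degree. Lemma~\ref{lem:time} then gives the result.

Let $T=\lceil1536\,\varepsilon^{-3}m^4\Lambda\rceil$ and $|w|^2=r^2=1-1/T$. Fix an undriven edge $e$ and a supply path $e_0,\dots,e_\ell$ of weight at most $\Lambda$. Let $A^{(k)}$ be $A$ with the columns of all outbound edges of $v_1,\dots,v_k$ replaced by zero. This matrix does not depend on $M_{v_1},\dots,M_{v_k}$, and its rows vanish at the inbound edges of these nodes. Define
\[
\gamma_0=g_e(w),\qquad\gamma_k=\Pi(I-wA^{(k)})^{-1}\delta_{e_k}\quad(1\le k\le\ell).
\]
As $e_\ell$ is driven, $|\gamma_\ell|=1$. We claim that
\begin{equation}
\Ex|\gamma_{k-1}|^{-1}\le r^{-1}\sqrt{\kappa_{v_k}}\;\Ex|\gamma_k|^{-1}\qquad(1\le k\le\ell). \label{eq:step}
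\end{equation}

Write $v=v_k$ and condition on all other switchboards. Let $J$ be the inclusion of the inbound coordinates of $v$ into $\mathbb C^E$. Let $P$ restrict a vector to the outbound edges of $v$ and then erase its coordinate $e_{k-1}$. Let $\delta$ be the basis vector of $e_{k-1}$ among these outbound edges. Then
\begin{equation}
\gamma_{k-1}=w\Pi\psi,\qquad\psi=\big(I-wA^{(k)}-wJM_v^*P\big)^{-1}JM_v^*\delta . \label{eq:psi}
\end{equation}
For $k=1$ this is the definition of $g_e$. For $k\ge2$, we have $\gamma_{k-1}=w\Pi(I-wA^{(k-1)})^{-1}JM_v^*\delta$ because $e_{k-1}$ is undriven. The head of $e_{k-1}$ is $v_{k-1}\ne v$, so all the vectors $(A^{(k-1)})^tJM_v^*\delta$ vanish at $e_{k-1}$. We may therefore erase column $e_{k-1}$ of $A^{(k-1)}$, which gives \eqref{eq:psi}.

Put $F=(I-wA^{(k)})^{-1}J$ and $S=wPF$. Neither depends on $M_v$. Eq.~\eqref{eq:psi} says that
\[
\psi=Fy,\qquad y=M_v^*(\delta+Sy).
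\]
For any $z$, the two terms in $Fz=Jz+wA^{(k)}Fz$ are orthogonal, and $A^{(k)}$ annihilates the outbound coordinates of $v$. Thus $|Fz|^2\le|z|^2+|Fz|^2-|PFz|^2$, so $\|S\|\le r<1$. Also $S^*\delta=0$, by the definition of $P$.

The column of $\Pi F$ belonging to $e_k$ is $\gamma_k$. If $a$ is a right singular vector for the largest singular value of $\Pi F$, it follows that
\[
|\gamma_{k-1}|=r|\Pi Fy|\ge r\,|\gamma_k|\,|a^*y| .
\]
If $d_v^-=1$, then $d_v^+=1$, $S=0$ and $|a^*y|=1$. If $d_v^-\ge2$, write $M_v^*=UN$, with $N$ a fixed isometry and $U$ Haar-distributed on $\mathrm U(d_v^-)$. Lemma~\ref{lem:vertex} applies with $b=N\delta$ and $K=NS$. In both cases the mean of $|a^*y|^{-1}$ over $M_v$ is at most $\sqrt{\kappa_v}$. This proves \eqref{eq:step}.

Since $\ell\le T-1$, we have $r^{-2\ell}\le3$. Iterating \eqref{eq:step} gives $\Ex|g_e(w)|^{-1}\le\sqrt{3\Lambda}$. Lemma~\ref{lem:time} with $p=1$ now yields $\Pr(T_*>T)\le8m(3m\Lambda/T)^{1/3}\le\varepsilon$.
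\end{proof}

\subsection{Fixed switchboards with random phases}

In the \emph{random phase model}, deterministic unit-gain switchboards define a matrix $A^0$, and $A=A^0\Theta$. Here $\Theta$ is diagonal, with independent entries $\theta_f$ ($f\in E$) uniform on the unit circle. A polynomial is \emph{multi-affine} if it has degree at most one in each variable.

\begin{lemma}\label{lem:poly}
Let $P$ and $Q$ be multi-affine polynomials in $k$ independent uniform phases.
\begin{enumerate}
\item If $c$ is any nonzero coefficient of $P$, then $\Ex|P|^{-1/2}\le2^k|c|^{-1/2}$.
\item If $Q$ has no zero in the closed unit polydisc, then $|Q|\le2^k|Q(0)|$ there.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\alpha+\beta\theta|\ge\max(|\alpha|,|\beta|)\,|\sin\phi|$ for a uniform angle $\phi$, and the mean of $|\sin\phi|^{-1/2}$ is at most $2$. If $\alpha+\beta\theta$ has no zero in the closed unit disc, then $|\beta|<|\alpha|$ and $|\alpha+\beta\theta|\le2|\alpha|$. Both claims follow by treating one variable at a time.
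\end{proof}

\begin{theorem}\label{th:phase}
In the random phase model, suppose that every non-driver node has in-degree at most $\Delta$ and that all entries of its switchboard have modulus at least $\mu\in(0,1]$. Then \eqref{eq:phase} holds for all $0<\varepsilon<1$.
\end{theorem}

\begin{proof}
Put $L=3(64^\Delta/\mu^2)^R$, $T=\lceil(8m/\varepsilon)^5mL\rceil$ and $|w|^2=r^2=1-1/T$. Fix an undriven edge $e$ and a supply path of length $\ell\le R$. Let $X$ be the set of inbound edges of $v_1,\dots,v_\ell$, so that $|X|\le\Delta\ell$, and condition on the phases outside $X$. We have $|g_e(w)|\ge r|f|$, where
\[
f=\delta_{e_\ell}^*(I-wA^0_e\Theta)^{-1}A^0\delta_e=P/Q,\qquad Q=\det(I-wA^0_e\Theta).
\]
By Cramer's rule, $P$ and $Q$ are multi-affine in the phases of $X$. Since $r<1$, $Q$ has no zero in the closed unit polydisc.

Set all variables of $X$ to zero except $\theta_{e_1},\dots,\theta_{e_{\ell-1}}$. Any signal leaving the supply path is then absorbed, so
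\[
f=w^{\ell-1}\theta_{e_1}\cdots\theta_{e_{\ell-1}}\prod_{k=1}^\ell A^0_{e_ke_{k-1}} .
\]
As $P=fQ$, the coefficient of $\theta_{e_1}\cdots\theta_{e_{\ell-1}}$ in $P$ has modulus at least $r^{\ell-1}\mu^\ell|Q(0)|$. Lemma~\ref{lem:poly} and $r^{-2\ell}\le3$ give
\[
\Ex|g_e(w)|^{-1/2}\le2^{3\Delta\ell/2}(r\mu)^{-\ell/2}\le L^{1/4}.
\]
Lemma~\ref{lem:time} with $p=1/2$ yields $\Pr(T_*>T)\le\varepsilon$, and $3\cdot8^5+1<10^5$.
\end{proof}

For the converse we use the fractional moment method of Aizenman and Molchanov \cite{am}. Localization of nearly reflecting scattering walks was proved by Joye et al \cite{jsw}; we give the short argument for the estimate needed here.

\begin{theorem}\label{th:lower}
Let $G$ arise from a connected simple undirected graph of maximum degree at most $\Delta$ by replacing each link with two opposite edges, and let $D\ne\emptyset$. In the random phase model, suppose that every switchboard entry joining two different links has modulus at most $\beta=(24\Delta)^{-2}$. Let $e$ be an edge whose tail is at distance $R$ from $D$. With probability at least $1-300\cdot2^{-R/4}$, steering $0$ to $\delta_e$ in at most $2^{R/3}$ steps requires $\sum_t|\tilde u(t)|^2\ge2^{R/4}$, and $T_*>2^{R/3}$.
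\end{theorem}

\begin{proof}
Split $A$ into $2\times2$ blocks indexed by links. For a set $X$ of links, put $\mathcal G^X=(I-wA_X)^{-1}$, where $A_X$ is the principal submatrix and $|w|<1$. For distinct links $i,j\in X$, block inversion gives
\[
\mathcal G^X_{ji}=\sum_{k\in X\setminus\{i\}}\mathcal G^{X\setminus\{i\}}_{jk}\,wA_{ki}\,\mathcal G^X_{ii}.
\]
At most $2\Delta$ of the blocks $A_{ki}$ are nonzero, and each has norm at most $\beta$. By Lemma~\ref{lem:schur}, $\mathcal G^X_{ii}=(I-K\Theta_i)^{-1}$, where $\|K\|\le1$ and $K$ does not depend on the two phases $\Theta_i$ of link $i$. The norm of this inverse is at most $2/|\det(I-K\Theta_i)|$. The determinant is multi-affine with constant term one, so by Lemma~\ref{lem:poly} the mean of $\|\mathcal G^X_{ii}\|^{1/2}$ over $\Theta_i$ is less than $6$.

Iterating the block identity gives a sum over self-avoiding paths of links. We use subadditivity of the square root and integrate the phases in their order along each path; later resolvents do not depend on earlier phases. A path from the link of $e$ to a link containing a driven edge has at least $R-1$ steps. Therefore
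\[
\Ex|\Pi(I-wA)^{-1}\delta_e|^{1/2}\le\sum_{j\ge R-1}6\,(12\Delta\sqrt\beta)^j=24\cdot2^{-R}.
\]
Take $T=\lfloor2^{R/3}\rfloor$ and $|w|=1-1/(2T)$. Then $\|(I-wA)^{-1}\|\le2T$ and $|w|^{2T}\ge1/4$. Parseval's identity gives
\[
\Ex\,\delta_e^*\Gamma_T\delta_e=\Ex\sum_{t<T}|\Pi A^t\delta_e|^2\le4\,(2T)^{3/2}\cdot24\cdot2^{-R}\le300\cdot2^{-R/2}.
\]
So $\delta_e^*\Gamma_T\delta_e\le2^{-R/4}$ with the stated probability. By the Cauchy--Schwarz inequality, reaching $\delta_e$ in at most $T$ steps requires emitted energy at least $1/(\delta_e^*\Gamma_T\delta_e)$. Finally, $2^{-R/4}<3/4$ whenever the stated probability is positive, so $T_*>T$.
\end{proof}

The hypotheses of Theorems~\ref{th:phase} and~\ref{th:lower} are compatible. With rows and columns indexed by links, one can take $M_v=\exp(\mathrm i\eta\mathbf 1\mathbf 1^*)$, where $\mathbf 1$ is the all-ones vector and $\eta>0$ is small in terms of $\Delta$.

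\subsection{Retuning one switchboard}

\begin{theorem}\label{th:tune}
Let $G$ be connected and balanced, let $D=\{o\}$, and suppose that $T_*<\infty$. Attach an extra loop to $o$, and let $o$ choose an arbitrary unitary mixing matrix at each step, with no offsets. For every unitary $Q$ on $\mathbb C^E$ and $0<\varepsilon<1$, there is a sequence of $O(m^2T_*^2/\varepsilon)$ choices that takes every $x\in\mathbb C^E$ to within $\varepsilon|x|$ of $Qx$. The implied constant is absolute.
\end{theorem}

\begin{proof}
Fix a unitary $M_o$, so that $U=\widetilde W$ is unitary. Let $\omega$ be the basis vector of the new loop, and extend $U$ by $U\omega=\omega$. For $x\in\mathbb C^E$ put $X(x)=x\omega^*-\omega x^*$. This matrix is skew-Hermitian of norm $|x|$, and $UX(x)U^{-1}=X(Ux)$. The step $\exp(\eta X(u))U$ is available to $o$ for all real $\eta$ and all $u$ in the range of $\Pi$.

Let $T=T_*$ and let $\varphi\in\mathbb C^E$ be a unit vector. Lemma~\ref{lem:energy}, applied to the transfer from $0$ to $U^T\varphi$, gives offsets with $\sum_{t<T}U^{-t-1}u(t)=\varphi$ and $\sum_t|u(t)|\le\sqrt{14T}$. The corresponding $T$ steps multiply to $U^T$ times the ordered product of the matrices $\exp(\eta X(U^{-t-1}u(t)))$. By the first-order Trotter bound, this product differs from $\exp(\eta X(\varphi))$ by $O(\eta^2T)$. In the frame rotating with $U$, every block of $T$ steps can thus realize $\exp(\eta X(\varphi))$ with this error, for any prescribed $\varphi$.

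Using $j$ blocks with $\eta=\pi/(2j)$, we obtain the quarter turn $\omega\mapsto\varphi$, $\varphi\mapsto-\omega$ with error $O(T/j)$. Follow it with the quarter turn for $-\lambda\varphi$, where $|\lambda|=1$. The composition maps $\varphi$ to $\lambda\varphi$ and fixes the orthogonal complement of $\varphi$ in $\mathbb C^E$. Put $N=2mjT$ and do this for each member of an orthonormal eigenbasis of $U^{-N}Q$, with $\lambda$ its eigenvalue. The total time is $N$ and the total error is $O(mT/j)$. It suffices to take $j$ of order $mT/\varepsilon$.
\end{proof}

\section{Model networks}

\subsection{From discrete to continuous time}

\begin{lemma}\label{lem:cont}
If $k=T_*<\infty$, any two states of the unit ball are joined by a trajectory of Eq.~\eqref{eq:cont} of duration $k$ and energy at most $\exp(C(1+|\tau|)k)$, where $C$ is absolute. The control is real if the matrices and states are real.
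\end{lemma}

\begin{proof}
For a unit vector $\xi$, put $f(t)=\Pi\exp(tA)\xi$. All derivatives of $f$ at zero have norm at most one, and $\sum_{j<k}|f^{(j)}(0)|^2=\xi^*\Gamma_k\xi\ge3/4$. Since $k^j/j!\ge1$ for $j<k$, the function $s\mapsto f(ks)$ has a Taylor coefficient of order less than $k$ and norm at least $1/(2\sqrt k)$.

Expansion in Legendre polynomials shows that the coefficients of a vector-valued polynomial of degree at most $N$, $N\ge1$, are bounded by $C_0^N$ times its $L^2[0,1]$ norm, with $C_0\ge1$ absolute. Take $N=\lceil12C_0\rceil k$. The Taylor polynomial of degree $N$ of $f(ks)$ then has $L^2[0,1]$ norm at least $C_0^{-N}/(2\sqrt k)$. The remainder on $[0,1]$ is at most
\[
\sum_{j>N}(3k/j)^j\le(4C_0)^{-N}\le C_0^{-N}/(4\sqrt k).
\]
Hence $\int_0^k|f(t)|^2dt\ge C_0^{-2N}/16$.

The Gramian of $\dot x=(W-\tau I)x+\tilde u$ on $[0,k]$ is therefore at least $\exp(-2|\tau|k)\,C_0^{-2N}I/16$. Since $\|W-\tau I\|\le1+|\tau|$, the minimum-energy signal $\tilde u$ and its trajectory $x$ obey bounds of the claimed form. So does $u=\tilde u-\Pi\widetilde Wx$. The minimum-energy signal is real for real data.
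\end{proof}

\subsection{Networks with a given degree distribution}

In the \emph{configuration model}, node $v$ has $d_v^+$ outbound and $d_v^-$ inbound half-edges. A uniformly random bijection $\pi$ joins the $m$ outbound half-edges to the $m$ inbound ones.

\begin{definition}[Tame degrees]
A family of degree sequences on $n\to\infty$ nodes is \emph{tame} with limit $\nu$ if the empirical distribution of $(d^-,d^+)$ converges to $\nu$, the empirical means of $d^-$, $d^+$ and $d^-d^+$ converge to the corresponding means of $\nu$, these means are finite, and $\nu(d^+>d^-)>0$.
\end{definition}

\begin{theorem}\label{th:random}
Let $G$ follow the configuration model with tame degrees, or let it be an Erd\H{o}s--R\'enyi digraph with fixed positive mean degree. Let $D$ be a minimum driver set, chosen as a function of $G$. Let the switchboards of the non-driver nodes be independent and uniform, either all real or all complex. For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$ and the limiting degree distribution, such that the following holds with probability at least $1-\varepsilon$ for all large $n$. We have $T_*\le C\log m$, and for every real $\tau$, Eq.~\eqref{eq:cont} can be steered between any two states of the unit ball in time $T_*$ with the energy bound \eqref{eq:energy}.
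\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cont}, it is enough to bound $T_*$. We bound the adjugate of $I-wA$ from above and $q(w)=\det(I-wA)$ from below, on a disc of radius larger than one. The use of second moments of $q$ follows Bordenave et al \cite{bcg} and, for sparse matrices, Coste \cite{coste} and Coste et al \cite{clz}. We begin with the configuration model.

\emph{Second moments.} Label the edges by their outbound half-edges, and let $E_0$ consist of those whose tails are not divergent. By tameness, $|E_0|\le(1-\alpha)m$ for large $n$, where $\alpha\in(0,1)$ depends only on $\nu$. Draw uniform switchboards at all non-divergent nodes, independently of $\pi$. Let $N$ be the matrix from outbound to inbound half-edges that has the blocks $M_v^*$ at these nodes and is zero elsewhere. Its columns in $E_0$ are orthonormal. The matrix $A$ is obtained from $(N_{\pi(f),e})_{f,e}$ by erasing some further columns, which depend only on $\pi$.

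For edge sets $X,Y$ of size $s$, the set $\pi(X)$ is uniform, so the Cauchy--Binet formula gives
\[
\Ex|\det A_{X,Y}|^2\le\binom ms^{-1},
\]
and the minor vanishes unless $Y\subseteq E_0$. Given $\pi$, the law of $A$ is invariant under changing the sign of any column. Minors with different column sets are thus orthogonal in $L^2$, conditionally on $\pi$. The coefficient of $w^s$ in $q$, or in any entry of $\adj(I-wA)$, is a signed sum of minors of size $s$ with distinct column sets. Its second moment is at most
\begin{equation}
\binom{|E_0|}s\Big/\binom ms\le(1-\alpha)^s. \label{eq:second}
\end{equation}

Let $\mathcal Z$ be the set of directed cycles of $G$ that repeat no node and contain no driver. For $Z\in\mathcal Z$, let $a_Z=\pm\det A_{Z,Z}$ be the product of the entries of $A$ around $Z$. By the same argument,
\[
\Ex\Big|\sum_{|Z|=s}a_Z\Big|^2=\Ex\sum_{|Z|=s}|a_Z|^2\le(1-\alpha)^s .
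\]
Fix $r>1$ with $r^2(1-\alpha)<1$. Sum these bounds and \eqref{eq:second} over $s$, and apply Markov's inequality. We obtain a constant $B$ such that, with probability at least $1-\varepsilon/3$, for all $|w|\le r$,
\begin{equation}
|q(w)|\le B,\quad\|\adj(I-wA)\|\le Bm,\quad\sum_Z|a_Z|^2r^{2|Z|}\le B,\quad\sum_sr^s\Big|\sum_{|Z|=s}a_Z\Big|\le B. \label{eq:good}
\end{equation}

\emph{Short cycles.} The expected number of cycles of length $s$ in $G$ is at most
\[
\frac{\big(\sum_vd_v^-d_v^+\big)^s}{m(m-1)\cdots(m-s+1)},
\]
which is bounded for fixed $s$. For cycles through a node of in-degree above $h$, one factor of the numerator may be replaced by $\sum_{v:\,d_v^->h}d_v^-d_v^+$. By tameness, the resulting bound is arbitrarily small when $h$ and then $n$ are large. Two distinct intersecting cycles of length at most $k$ form a subgraph with at most $2k$ edges and with more edges than nodes. The expected number of such subgraphs on nodes with $d_v^+\le d_v^-\le h$ is $O_{k,h}(1/m)$. Consequently, for each fixed $k$, the cycles in $\mathcal Z$ of length at most $k$ are node-disjoint with probability tending to one.

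Every $Z\in\mathcal Z$ contains a node of in-degree at least two, since otherwise it would be a balanced component without a driver. Given $\pi$, the corresponding factor of $a_Z$ is a coordinate of a uniform unit vector in dimension at least two. The probability that its modulus exceeds $1-\eta$ tends to zero with $\eta$, uniformly in the dimension. On the event \eqref{eq:good}, we have $|a_Z|\le1/2$ for all cycles longer than a constant, and the expected number of the remaining cycles is bounded. We may thus choose $\eta\in(0,1/2)$ so that $\max_Z|a_Z|\le1-\eta$, outside a further event of probability $\varepsilon/3$.

\emph{The determinant.} Compare $q$ with
\[
\Phi(w)=\prod_{Z\in\mathcal Z}\big(1-a_Zw^{|Z|}\big).
\]
We have $\log|1-z|\le-\operatorname{Re}z+|z|^2/2$ for all $z$, and $\log|1-z|\ge-\operatorname{Re}z-|z|^2/\eta$ for $|z|\le1-\eta$. By \eqref{eq:good},
\[
|\Phi(w)|\le\exp(2B)\quad(|w|\le r),\qquad|\Phi(w)|\ge c:=\exp(-B-B/\eta)\quad(|w|\le1).
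\]
Choose $k$ with $(B+\exp(2B))r^{-k}\le c/2$. For large $n$, the cycles in $\mathcal Z$ of length at most $k$ are node-disjoint outside an event of probability $\varepsilon/3$.

In the expansion $q(w)=\sum_Y(-w)^{|Y|}\det A_{Y,Y}$, a term vanishes unless $Y$ consists of undriven edges and has equal in- and out-degree at every node. Such a $Y$ is an edge-disjoint union of cycles of $\mathcal Z$. If $|Y|\le k$, these cycles are node-disjoint, and the term is the product of their factors $-a_Zw^{|Z|}$. Thus $q$ and $\Phi$ have the same Taylor coefficients up to degree $k$. The Schwarz lemma gives $|q-\Phi|\le c/2$, and hence $|q|\ge c/2$, on the closed unit disc.

By \eqref{eq:good} and Cauchy's estimate for $q'$, there is $r_1\in(1,r)$, independent of $n$, such that $|q|\ge c/4$ for $|w|\le r_1$. On this disc, $(I-wA)^{-1}$ is holomorphic with norm at most $4Bm/c$. Its Taylor coefficients are the powers of $A$, so
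\[
\|W^t\|\le(4Bm/c)\,r_1^{-t}.
\]
This proves $T_*\le C\log m$ for the configuration model.

\emph{Erd\H{o}s--R\'enyi digraphs.} Given its degrees, such a digraph is the configuration model conditioned on having no loops or parallel edges. Its empirical degree distribution converges in probability, together with all moments of order at most two, to a product of two Poisson laws. Under this convergence, the probability of the conditioning event tends to a positive constant $c_0$ \cite{coc}. It remains to apply the result above with $c_0\varepsilon/4$ in place of $\varepsilon$.
\end{proof}

\end{document}
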